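# Universal Quantization with Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract** – The best center of a cell is its mean for every Bregman divergence, but the best partition depends on the divergence. We study how many extra bits are needed when the partition must be chosen first. For any source in any $d$-dimensional normed space, $O(d)$ extra bits suffice: one quantizer then has a smaller distortion for all divergences with a 1-Lipschitz generator than a tailored quantizer has for the hardest of them. Half a bit per dimension can be necessary. In an arbitrary separable Banach space, the price is at most a constant factor in the number of bits and in the distortion. Only a first moment is required. As a consequence, if each bounded decision problem can be nearly solved from its own $b$-bit summary of an observation, then all of them can be nearly solved from one summary of $O(b)$ bits, whatever the number of hypotheses.

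**Index Terms** – Bregman divergences, Universal quantization, Clustering, Banach spaces, Minimax theorems, Approximate sufficiency.

## 1 Introduction

A differentiable convex function $\phi$ on a Banach space generates the Bregman divergence

$$d_\phi(x,y)=\phi(x)-\phi(y)-D_y\phi(x-y).$$

Banerjee, Merugu, Dhillon and Ghosh [4] extended $k$-means clustering to these distortion measures. Fischer [12] developed the corresponding quantization theory in Banach spaces, with existence theorems and dimension-free risk bounds. Existence was revisited by Boutoille and Pagès [8], and high-resolution asymptotics were studied by Liu and Belkin [18] and by Boutoille and Pagès [9]. For the Kullback-Leibler divergence, Kartowsky and Tal [15] established the worst-case order of the distortion. In all these results, $\phi$ is given before the quantizer is designed.

Data, however, are often compressed before their use is known, and different uses call for different divergences. Half of the design is unaffected by this uncertainty, because the optimal center of a cell is its conditional mean for every $\phi$ (Banerjee, Guo and Wang [3]; [12, Proposition 2.1] in Banach spaces). We ask whether the other half, the partition, can also be chosen once and for all.

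Write $W_\phi(\mu,q)$ for the distortion of a quantizer $q$ on a source $\mu$. Letting $q$ range over the quantizers with $k$ cells and $\phi$ over the 1-Lipschitz convex functions, set

$$V_k(\mu)=\sup_\phi\inf_q W_\phi(\mu,q),\qquad U_k(\mu)=\inf_q\sup_\phi W_\phi(\mu,q).$$

The first quantity is the distortion that can be guaranteed when the divergence is announced in advance. The second is what can be guaranteed when it is announced afterwards. Clearly $V_k\le U_k$. We prove two converse inequalities, valid for every integrable source, with absolute constants $A$ and $C$:

$$U_{A^dk}(\mu)\le \tfrac12V_k(\mu)\quad\text{in dimension } d,\qquad U_{Ck^{16}}(\mu)\le 35\,V_k(\mu)\quad\text{in any separable Banach space}.$$

An exponential factor cannot be avoided in the first inequality, and the factor 35 cannot be replaced by 1 in the second.

Universality with respect to the distortion measure has been considered in other forms. In the block codes of Mahmood and Wagner [20] and Merhav [21], the encoder knows the distortion measure. The closest result in spirit is due to Harbuzova, Ordentlich and Polyanskiy [14]: for a Gaussian source, one codebook serves all quadratic distortions at a price of 0.11 bit per dimension. There too, the partition changes with the distortion, whereas here it is fixed and the source is arbitrary. Györfi, Linder and Walk [13] bound the excess risk caused by a given transformation, uniformly over classes of losses. We know of no earlier source-by-source comparison of $U_k$ with $V_k$.

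Section 2 fixes the setting. Section 3 states the two inequalities and the lower bound. Section 4 draws consequences for quantization rates and approximate sufficiency, and Section 5 contains the proofs.

## 2 Context and assumptions

Let $(E,\|\cdot\|)$ be a real separable Banach space, and let $X$ be an $E$-valued random variable with distribution $\mu$. Our only assumption is $\mathbb E\|X\|<+\infty$. In particular, $\mu$ may be an empirical measure, which is the case of clustering. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

A $k$-quantizer $q$ is given by a Borel partition of $E$ into at most $k$ cells. It maps each cell $S$ of positive mass to its center $\mathbb E[X\mid X\in S]$. Let $\Phi$ be the set of convex 1-Lipschitz functions on $E$. For $\phi\in\Phi$, the distortion of $q$ is

$$W_\phi(\mu,q)=\mathbb E\,d_\phi(X,q(X))=\mathbb E\phi(X)-\mathbb E\phi(q(X)).$$

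Where $\phi$ is not differentiable, $D_y\phi$ stands for any subgradient. The choice does not affect $W_\phi$.

The class $\Phi$ corresponds to the hypothesis $\|D_c\phi\|\le M$ of [12, Theorem 4.2]. Indeed, a generator satisfying this bound on a convex set coincides there with the supremum of its tangent functions, which belongs to $M\Phi$.

**Definition 2.1.** *With $q$ ranging over the $k$-quantizers, the tailored and universal distortions of $\mu$ are, respectively,*

$$V_k(\mu)=\sup_{\phi\in\Phi}\inf_qW_\phi(\mu,q),\qquad U_k(\mu)=\inf_q\sup_{\phi\in\Phi}W_\phi(\mu,q).$$

These quantities do not change if $E$ is replaced by a closed subspace carrying $\mu$, since a convex 1-Lipschitz function extends from a subspace by inf-convolution with the norm.

**Remark 2.1** The benchmark $V_k$ refers to the hardest divergence for the given source. A multiplicative guarantee for each $\phi$ separately is impossible. If $\mu$ is uniform on $[0,1]$, each generator $|x-t|$ has zero distortion for a suitable 2-quantizer, but no finite partition has zero distortion for all $t$.

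## 3 Existence of a universal quantizer

The minimax theorem suggests drawing a $k$-quantizer at random. The outcome of the draw must then be stored, however, and this may take arbitrarily many bits. The following results concern a single deterministic partition.

**Theorem 3.1 (Finite-dimensional case).** *There is an absolute integer constant $A$ such that, for every normed space of dimension $d\geq 1$, every source $\mu$ on it and every $k\ge1$,*

$$U_{A^dk}(\mu)\le\tfrac12V_k(\mu).$$

Universality therefore costs at most $\log_2A$ bits per dimension, whatever the norm, the source and the resolution. The proof solves a fixed-point equation for a convex function on the dual unit ball. Its conjugate generates a divergence that is hard for all $k$-quantizers. The same function defines a random encoder that is good for all divergences, and a covering argument turns this encoder into a partition.

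When the dimension is large or infinite, a different argument applies.

**Theorem 3.2 (General case).** *There is an absolute integer constant $C$ such that, for every separable Banach space, every source $\mu$ on it and every $k\ge1$,*

$$U_{Ck^{16}}(\mu)\le35\,V_k(\mu).$$

Thus $b$ tailored bits can always be replaced by $16b+O(1)$ universal bits, at the cost of a constant factor in distortion. Neither reflexivity nor the type 2 condition of the erratum to [12] is needed. In particular, the theorem applies to random probability densities under the total variation norm.

The next proposition shows that universality has a real price.

**Proposition 3.1.** *Let $\mu_d$ be uniform on the unit sphere of the Euclidean space $\mathbb R^d$. If $0<t<1$ and $k_d^{1/d}\to1/t$, then*

$$\limsup_{d\to\infty}V_{k_d}(\mu_d)\le1-\sqrt{1-t^2},\qquad\liminf_{d\to\infty}U_{k_d}(\mu_d)\ge t^2 .$$

If $1\le\alpha<\sqrt2$, then $(t/\alpha)^2>1-\sqrt{1-t^2}$ for small $t$. Hence $U_{\lceil\alpha^dk\rceil}\le V_k$ fails in general, and the worst-case price of universality is of exact order $d$ bits. Likewise, for any $p\geq 1$, we have $t^{2p}>1-\sqrt{1-t^2}$ when $t$ is close to 1. Hence no inequality $U_{Ck^p}\le V_k$ holds in infinite-dimensional Hilbert space.

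We have not optimized the constants or the exponent 16, and the proofs do not provide efficient algorithms.

## 4 Consequences

### 4.1 Rates of quantization

Write $\asymp$ for equality up to factors independent of $k\geq 2$. Both $U_k$ and $V_k$ are nonincreasing and $V_k\le U_k$, so the following is immediate.

**Corollary 4.1.** *Let $\alpha>0$. If $E$ is finite-dimensional, then $U_k(\mu)\asymp k^{-\alpha}$ if and only if $V_k(\mu)\asymp k^{-\alpha}$. For any $E$, we have $U_k(\mu)\asymp(\ln k)^{-\alpha}$ if and only if $V_k(\mu)\asymp(\ln k)^{-\alpha}$.*

These are the usual scales of vector quantization and of functional quantization (see Luschgy and Pagès [19] for the latter). On these scales, no source loses anything in its rate when the divergence is unknown.

The obvious universal method is to minimize $\mathbb E\|X-q(X)\|$, which dominates every $W_\phi$. Two examples show that this bound can be far from the truth.

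**Example 4.1 (Bounded sources).** Let $\|X\|_2\le1$ in Euclidean $\mathbb R^d$, and let $v(x)$ be the subgradient of least norm of $\phi\in\Phi$ at $x$. Following Dudley [11], partition according to the position of $x+v(x)$ in a cover of the ball of radius 2 by at most $(6/r)^d$ balls of radius $r\leq 2$. Two points of the same cell satisfy

$$d_\phi(x,y)\le\langle x-y,v(x)-v(y)\rangle\le\tfrac14\|x+v(x)-y-v(y)\|_2^2\le r^2 .$$

Together with $V_k\le2$, this gives $V_k\le36k^{-2/d}$. Theorem 3.1 then yields $U_k\le Ck^{-2/d}$, with $C$ independent of $d$. For the uniform distribution on the ball, the best value of $\mathbb E\|X-q(X)\|$ is of order $k^{-1/d}$.

**Example 4.2 (Heavy tails).** On the real line, $U_k=O(1/k)$ for every source. To see this, cut the line into at most $2m+1$ points and intervals, so that each interval has mass at most $\mathbb E|X|/m$ under $|x|\,d\mu(x)$. Up to affine terms, $\phi\in\Phi$ is a mixture of functions $|x-t|$ with total weight at most 1. Each of these is affine on all cells but one, so $W_\phi\le2\mathbb E|X|/m$. In contrast, suppose that $\mathbb P\{X=10^i\}=10^{-i}p_i$ for a decreasing summable sequence $(p_i)$. Then $\mathbb E\|X-q(X)\|\ge\frac12\sum_{i>k}p_i$, which can vanish arbitrarily slowly.

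### 4.2 Approximate sufficiency

Let $Y$ be a random label in a countable set $\Theta$, and let $\xi$ be an observation jointly distributed with $Y$. A decision problem is a payoff function $r(a,\theta)\in[0,1]$, where $a$ ranges over a finite set of actions. For a statistic $T$, let $\Delta(r,T)$ be the drop in optimal expected payoff when only $T(\xi)$ is available instead of $\xi$. With $T$ ranging over the statistics with at most $k$ values, put

$$\varepsilon_k=\sup_r\inf_T\Delta(r,T),\qquad\delta_k=\inf_T\sup_r\Delta(r,T).$$

The quantity $\sup_r\Delta(r,T)$ is the fixed-prior form of Le Cam's deficiency [16]. It measures how far $T$ is from being sufficient.

**Corollary 4.2.** *For every joint distribution of $(Y,\xi)$ and every $k$, we have $\delta_{Ck^{16}}\le70\,\varepsilon_k$. If $\Theta$ has $m$ elements, then also $\delta_{A^mk}\le\varepsilon_k$.*

A short, nearly sufficient statistic therefore exists as soon as each decision problem, taken alone, can be nearly solved from a short summary.

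## 5 Proofs

### 5.1 Preliminaries

For a finite measure $\nu$ with a first moment, let

$$J_\phi(\nu)=\min_\ell\int(\phi-\ell)\,d\nu ,$$

where $\ell$ ranges over the continuous affine minorants of $\phi\in\Phi$. These minorants are 1-Lipschitz. The minimum is attained by a supporting function at the barycenter of $\nu$. The functional $J_\phi$ is nonnegative and positively homogeneous, and its definition shows that

$$\sum_i\nu_i\le\nu\quad\Longrightarrow\quad\sum_iJ_\phi(\nu_i)\le J_\phi(\nu).\tag{1}$$

We have $W_\phi(\mu,q)=\sum_SJ_\phi(\mathbf 1_S\mu)$, the sum being over the cells. Therefore refining a partition cannot increase its distortion, and

$$\inf_qW_\phi(\mu,q)=\inf_{\ell_1,\dots,\ell_k\le\phi}\int\min_j(\phi-\ell_j)\,d\mu .\tag{2}$$

**Lemma 5.1** (i) Let $h:E\to E$ be Borel with finite range and $\mathbb E\|X-h(X)\|\le\delta$. The law $\mu'$ of $h(X)$ satisfies $V_k(\mu')\le V_k(\mu)+2\delta$ and $U_k(\mu)\le U_k(\mu')+2\delta$.

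(ii) Let $\mu$ have finite support in dimension $d$, and let $w_1,\dots,w_K$ be nonnegative functions with sum 1. Then $U_{(d+2)K}(\mu)\le\sup_{\phi\in\Phi}\sum_iJ_\phi(w_i\mu)$.

*Proof of Lemma 5.1.* (i) The functions $\phi-\ell$ are 2-Lipschitz, so the first claim follows from (2). For the second, pull back a partition by $h$ and keep the same minorant on each cell.

(ii) The sum depends on the $w_i$ only through the masses and first moments of the measures $w_i\mu$. Fix these $(d+1)K$ numbers. If the support has $n$ points, the admissible weights form a polytope defined by nonnegativity and $n+(d+1)K$ equations. A vertex has at most $n+(d+1)K$ nonzero entries, so it splits at most $(d+1)K$ points between several indices. Give each of these points its own cell, and apply (1). □

By (i), it suffices to prove Theorems 3.1 and 3.2 when $\mu$ has a finite support $\mathcal X$. We assume this in Sections 5.2 and 5.3.

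### 5.2 Proof of Theorem 3.1

Identify $E$ with $\mathbb R^d$. Let $L$ be the dual unit ball and $\rho$ the uniform probability on $L$. For a function $a$ on $L$, write $Z(a)=\int e^{-a}d\rho$. Fix $\tau_0>0$, and set

$$\gamma=24d,\qquad N=e^\gamma k .$$

The first lemma is a variant of matrix scaling (Sinkhorn [23]) in which each point has its own temperature.

**Lemma 5.2** There exist a convex $C^1$ function $\Lambda$ on $\mathbb R^d$, numbers $\tau_x\ge\tau_0$ for $x\in\mathcal X$, and $\kappa>0$, such that the functions

$$\psi(x)=\max_{u\in L}\big(\langle x,u\rangle-\Lambda(u)\big),\qquad a_x(u)=\frac{\psi(x)+\Lambda(u)-\langle x,u\rangle}{\tau_x}$$

have the following properties.

(a) $Z(a_x)\ge1/N$, with equality whenever $\tau_x>\tau_0$.

(b) $\int\tau_xe^{-a_x(u)}d\mu(x)=\kappa$ for all $u\in L$.

*Proof of Lemma 5.2.* Let $\mathcal K$ be the set of convex functions on $L$ that vanish at 0 and are $R$-Lipschitz for the dual norm, where $R=\max_{\mathcal X}\|x\|$. This set is convex, and compact for the uniform norm.

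Given $\Lambda\in\mathcal K$, define $\psi$ as above. Let $\tau_x$ be the least value in $[\tau_0,+\infty)$ for which $Z(a_x)\ge1/N$. The integral $Z(a_x)$ is jointly continuous in $\Lambda$ and the temperature. It tends to 1 as the temperature grows, and is strictly increasing in the temperature wherever it is below 1. Hence $\tau_x$ is well defined, depends continuously on $\Lambda$, and satisfies (a).

Put $\kappa=\int\tau_xe^{-\psi(x)/\tau_x}d\mu(x)$. For $u\in\mathbb R^d$, let $\Lambda'(u)$ be the unique solution $t$ of

$$\int\tau_x\exp\Big(\frac{\langle x,u\rangle-t-\psi(x)}{\tau_x}\Big)d\mu(x)=\kappa .$$

Then $\Lambda'(0)=0$. The left-hand side is convex in $(u,t)$ and decreasing in $t$, so the epigraph of $\Lambda'$ is convex. By the implicit function theorem, $\Lambda'$ is smooth, its gradient lies in the convex hull of $\mathcal X$, and $\Lambda'|_L$ depends continuously on $\Lambda$. Schauder's theorem gives a fixed point of the map $\Lambda\mapsto\Lambda'|_L$ on $\mathcal K$. For this fixed point, $\Lambda'$ has all the required properties. □

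We first show that $\psi$, which belongs to $\Phi$, is hard to quantize. The argument resembles the dual bounds of rate-distortion theory (Blahut [6]). By (a) and (b),

$$\kappa=\int\tau_xZ(a_x)\,d\mu(x)\le\frac1N\int\tau_x\,d\mu(x)+\tau_0 .$$

The convex conjugate of $\psi$ equals $\Lambda$ on $L$ and $+\infty$ elsewhere. Thus an affine minorant $\ell$ of $\psi$ has a slope $u\in L$, and $\psi(x)-\ell(x)\ge\tau_xa_x(u)$. Since $t\ge\gamma+1-e^{\gamma-t}$ for all real $t$, any $u_1,\dots,u_k\in L$ satisfy

$$\int\tau_x\min_ja_x(u_j)\,d\mu(x)\ge(\gamma+1)\int\tau_x\,d\mu(x)-e^\gamma k\kappa\ge\gamma N\kappa-(\gamma+1)N\tau_0 .$$

By (2), we obtain

$$\gamma N\kappa\le V_k(\mu)+(\gamma+1)N\tau_0 .\tag{3}$$

Next, define $d\nu_u(x)=e^{-a_x(u)}d\mu(x)$. We claim that

$$\int J_\phi(\nu_u)\,d\rho(u)\le d\kappa\qquad\text{for all }\phi\in\Phi.\tag{4}$$

Differentiating (b) in the interior of $L$ shows that the barycenter of $\nu_u$ is $\nabla\Lambda(u)$. Choose a subgradient $v_x\in L$ of $\phi$ at each $x\in\mathcal X$, and consider the vector field

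$$F(u)=\int\tau_xe^{-a_x(u)}v_x\,d\mu(x).$$

By convexity of $\phi$,

$$\operatorname{div}F(u)=\int\langle x-\nabla\Lambda(u),v_x\rangle\,d\nu_u(x)\ge\int\big(\phi(x)-\phi(\nabla\Lambda(u))\big)d\nu_u(x)=J_\phi(\nu_u).$$

By (b), $F(u)\in\kappa L$. Hence $\langle F(u),n\rangle\le\kappa\langle u,n\rangle$ at every boundary point $u$ of $L$ with outer normal $n$. The divergence theorem, applied to $F$ and to the identity field, gives $\int_L\operatorname{div}F\le\kappa d\operatorname{vol}(L)$. This proves (4).

It remains to replace the continuous index $u$ by a finite one. The next lemma is related to the cap coverings of Bárány and Larman [5] and of Arya, da Fonseca and Mount [1]. The added difficulty is that the count must not depend on the range of the temperatures.

We use three classical inequalities (see [2]). For a convex body $K\subset\mathbb R^d$, the Rogers-Shephard inequality gives $\operatorname{vol}(K-K)\le4^d\operatorname{vol}(K)$. If $K=-K$, with polar $K^\circ$, the Bourgain-Milman [7] and Blaschke-Santaló inequalities give

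$$c^d\omega_d^2\le\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\omega_d^2,\tag{5}$$

where $\omega_d$ is the volume of the Euclidean unit ball.

**Lemma 5.3** Let $\mathcal A$ be a finite family of functions on $L$ of the form $a=s_a\Lambda+\text{affine}$, with $s_a>0$, $\min_La=0$ and $Z(a)\ge1/N$. There is a collection of at most $C^dN$ convex bodies in $L$ such that, for each $a\in\mathcal A$, some member $\Gamma$ satisfies

$$a\le705d\ \text{ on }\Gamma,\qquad\int_\Gamma e^{-a}d\rho\ge Z(a)/2 .\tag{6}$$

*Proof of Lemma 5.3.* Put $b=5d$, $S_a(r)=\{u\in L:a(u)\le r\}$ and $S_a=S_a(b)$. Contracting towards a minimizer of $a$ and using convexity, we get $\rho(S_a(tb))\le t^d\rho(S_a)$ for $t\ge1$, and $Z(a/2)\le2^dZ(a)$. Since $2^de^{-b/2}\le1/4$, it follows that

$$\tfrac34Z(a)\le\int_{S_a}e^{-a}d\rho\le\rho(S_a)\le e^bZ(a).\tag{7}$$

Split $\mathcal A$ into classes defined by $\sigma/2<\rho(S_a)\le\sigma$, where $\sigma=1,\frac12,\frac14,\dots$. Nonempty classes have $\sigma\ge3/(4N)$. It is therefore enough to find $C^d/\sigma$ bodies for one class.

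Say that $a'$ *serves* $a$ if $\Gamma=S_{a'}(21b)$ satisfies (6) for $a$. Each function serves itself. List the class by nonincreasing $s_a$, and keep a function when no previously kept function serves it. We must show that the number $n$ of kept functions is at most $C^d/\sigma$.

*Step 1: a common point.* Let $M_a(p)=\{w:p\pm w\in S_a\}$. We have

$$\operatorname{vol}M_a(p)\le\operatorname{vol}S_a,\qquad\int_{S_a}\operatorname{vol}M_a(p)\,dp=2^{-d}(\operatorname{vol}S_a)^2 .$$

So the points $p$ with $\operatorname{vol}M_a(p)\ge2^{-d-1}\operatorname{vol}S_a$ form a set of $\rho$-measure at least $2^{-d-2}\sigma$. By averaging, some $p$ has this property for all members of a family $\mathcal B$ of at least $2^{-d-2}\sigma n$ kept functions. In particular, $a(p)\le b$ for $a\in\mathcal B$.

*Step 2: a common slope.* Let $a_0$ be the first member of $\mathcal B$, and let $M=M_{a_0}(p)$. For $a\in\mathcal B$ and $w\in M$, the inequality $s_a\le s_{a_0}$ gives

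$$a(p+w)+a(p-w)-2a(p)\le a_0(p+w)+a_0(p-w)-2a_0(p)\le2b .$$

Thus $p+M\subset S_a(4b)$, and $y_a=\nabla a(p)$ belongs to $4bM^\circ$. The symmetric body $D_a=S_a(4b)-S_a(4b)$ contains $2M$, so

$$y_a+2bD_a^\circ\subset5bM^\circ .$$

Moreover, $\operatorname{vol}D_a\le16^d\sigma\operatorname{vol}L$ and $\operatorname{vol}M\ge2^{-d-2}\sigma\operatorname{vol}L$. By (5), each set $y_a+2bD_a^\circ$ fills at least a fraction $c^d$ of $5bM^\circ$. Hence some $y$ belongs to these sets for all $a$ in a subfamily $\mathcal B'$ of size at least $c^d\sigma n$.

*Step 3: nested sets.* For $a\in\mathcal B'$ and $u\in L$, we have

$$|\langle y-y_a,u-p\rangle|\le2b+\tfrac23a(u).$$

Indeed, the left-hand side is at most $2b$ when $a(u)\le4b$. Otherwise, apply this bound to the point $p+\frac{3b}{a(u)}(u-p)$, which lies in $S_a(4b)$.

Now $a(u)=a(p)+\langle y_a,u-p\rangle+s_ad_\Lambda(u,p)$. The function $\tilde a(u)=\langle y,u-p\rangle+s_ad_\Lambda(u,p)$ therefore satisfies

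$$a/3-3b\le\tilde a\le2a+2b .$$

Setting $\tilde S_a=\{u\in L:\tilde a(u)\le4b\}$, we get $S_a\subset\tilde S_a\subset S_a(21b)$. Along the list, the functions $\tilde a$ decrease, so the sets $\tilde S_a$ increase. Their measures are at most $21^d\sigma$.

Suppose that $|\mathcal B'|>8e^b21^d+1$. Then there are $a'$ and $a$ in $\mathcal B'$, with $a'$ listed first, such that

$$\rho(\tilde S_a\setminus\tilde S_{a'})\le e^{-b}\sigma/8\le Z(a)/4 .$$

By (7), $\Gamma=S_{a'}(21b)$ satisfies $\int_\Gamma e^{-a}d\rho\ge Z(a)/2$. On $\Gamma$, we also have

$$a\le3\tilde a+9b\le3\tilde a'+9b\le141b=705d .$$

So $a'$ serves $a$, which is impossible because both were kept. Hence $|\mathcal B'|\le C^d$, and $n\le C^d/\sigma$. □

The last ingredient adapts the positive random features of Choromanski et al. [10] to an arbitrary norm.

**Lemma 5.4** Let $H$ be an $n$-dimensional space of bounded Borel functions on $\Gamma$, and let $\beta\ge1$. There are at most $e^{C(n+\beta)}$ positive bounded Borel functions $g_i$ with the following property. For every $a\in H$ with $\sup|a|\le\beta$, some nonnegative linear combination $g$ of the $g_i$ satisfies $e^{-a}/6\le g\le e^{-a}$.

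*Proof of Lemma 5.4.* Let $B$ be the ball of radius $\beta$ in $H$ for the uniform norm. Let $m(z)$ be the average of $e^{-w(z)}$ over $w\in B$, so that $m\ge1$ by Jensen's inequality. Draw $w_1,\dots,w_K$ independently and uniformly in $2B$, and set $g_i=e^{-w_i}/m$. For $a\in B$ and $z\in\Gamma$,

$$R(a,z)=\frac1K\sum_{i=1}^K2^n\,\mathbf 1_{\{w_i-a\in B\}}\,e^{a(z)}g_i(z)$$

is an average of independent variables with mean 1 and values in $[0,2^ne^\beta]$. By Hoeffding's inequality, it lies outside $[\frac12,\frac32]$ with probability at most $2\exp(-K4^{-n}e^{-2\beta}/2)$.

Choose a $\frac1{10}$-net $B_0$ of $B$. Choose also $\Gamma_0\subset\Gamma$ such that each $z$ has a $z'\in\Gamma_0$ with $\sup_{w\in B}|w(z)-w(z')|\le\frac1{10}$. By the volume bound in $H$ and in its dual, both sets can be taken of size at most $(21\beta)^n$. For a suitable $K\le e^{C(n+\beta)}$, a union bound gives a draw for which $\frac12\le R\le\frac32$ on $B_0\times\Gamma_0$.

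Replacing $z$ by $z'$ changes $R$ by a factor of at most $e^{1/5}$. Given $a\in B$, let $a'\in B_0$ be within $\frac1{10}$ of it. Then $g=e^{-a'}R(a',\cdot)$ is a nonnegative combination of the $g_i$, and $\frac12e^{-3/10}\le e^ag\le\frac32e^{3/10}$. Since $3e^{3/5}<6$, a multiple of $g$ is as required. □

We can now conclude. Apply Lemma 5.3 to the functions $a_x$. On each resulting body, apply Lemma 5.4 to the span of $\Lambda$ and the affine functions, with $n\le d+2$ and $\beta=705d$. Extend the functions obtained by zero, and normalize them to be probability densities with respect to $\rho$. This gives $g_1,\dots,g_K$ with $K\le C^dN$, and coefficients $f_i(x)\ge0$, such that

$$\sum_if_i(x)g_i(u)\le e^{-a_x(u)},\qquad\sum_if_i(x)\ge\frac{Z(a_x)}{12}\ge\frac1{12N}.$$

By (1), $\sum_ig_i(u)J_\phi(f_i\mu)\le J_\phi(\nu_u)$. Integrating and using (4), we get $\sum_iJ_\phi(f_i\mu)\le d\kappa$ for all $\phi\in\Phi$.

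The weights $w_i=f_i/\sum_jf_j$ sum to 1 and satisfy $w_i\le12Nf_i$. By (1), Lemma 5.1 (ii) and (3),

$$U_{(d+2)K}(\mu)\le12dN\kappa=\tfrac12\gamma N\kappa\le\tfrac12V_k(\mu)+\tfrac12(\gamma+1)N\tau_0 .$$

Finally, $(d+2)K\le A^dk$ for an absolute constant $A$, and we let $\tau_0\to0$. □

### 5.3 Proof of Theorem 3.2

We first reduce the dimension to $4k^2$. We then build a crude universal quantizer and improve it by sampling. We may assume that $E$ is spanned by $\mathcal X$.

**Lemma 5.5** There is a subspace $E_0$ of dimension at most $4k^2$ such that $\mathbb E\operatorname{dist}(X,E_0)\le4V_k(\mu)$.

*Proof of Lemma 5.5.* Write $V=V_k(\mu)$. Define $\mathbf m\in E^{\mathcal X}$ by $\mathbf m_x=\mu(\{x\})\,x$, and give $E^{\mathcal X}$ the norm $\|\mathbf z\|_1=\sum_x\|\mathbf z_x\|$. A real matrix indexed by $\mathcal X$ acts on this space with norm at most its operator norm on $\ell^1(\mathcal X)$. Let $\mathcal P$ be the compact convex set of nonnegative matrices $P$ whose columns sum to 1 and which satisfy

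$$\sum_x\max_yP_{xy}\le k .$$

Let $(u_x)_{x\in\mathcal X}$ be elements of the dual unit ball, and put $\phi(z)=\max_x\langle z,u_x\rangle$. Take a $k$-quantizer $q$ with $W_\phi(\mu,q)\le V$. For each center $c_j$, choose $x_j$ with $\phi(c_j)=\langle c_j,u_{x_j}\rangle$. Set $P_{xy}=\mathbf 1_{\{x=x_j\}}$ when $y$ is in the $j$-th cell. Then $P\in\mathcal P$, and

$$\sum_x\langle(\mathbf m-P\mathbf m)_x,u_x\rangle\le\mathbb E\phi(X)-\mathbb E\phi(q(X))\le V .$$

By the minimax theorem, a single $P\in\mathcal P$ makes the left-hand side at most $V$ for all $(u_x)$. Thus $\|\mathbf m-P\mathbf m\|_1\le V$, and so $\|\mathbf m-P^2\mathbf m\|_1\le2V$.

Put $\pi_x=\max_yP_{xy}$. Let $H$ be the space of real vectors supported on $\{\pi>0\}$, with the Hilbert norm $\|h\|_H^2=\sum_xh_x^2/\pi_x$. By the Cauchy-Schwarz inequality, $\|h\|_1\le\sqrt k\,\|h\|_H$. Each column of $P$ has $H$-norm at most 1. Hence $P:\ell^1\to H$ has norm at most 1, and $P:H\to H$ has squared Hilbert-Schmidt norm at most $\sum_y\pi_y\le k$.

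Truncating the singular value decomposition gives an operator $P_0$ on $H$, of rank at most $4k^2$, with $\|P-P_0\|_{H\to H}\le1/(2\sqrt k)$. The matrix $Q=P^2-P_0P$ then has norm at most $\frac12$ on $\ell^1$. Consequently,

$$\|\mathbf m-(I-Q)^{-1}P_0P\mathbf m\|_1=\|(I-Q)^{-1}(\mathbf m-P^2\mathbf m)\|_1\le4V .$$

The matrix $(I-Q)^{-1}P_0P$ has rank at most $4k^2$. All coordinates of its product with $\mathbf m$ therefore lie in one subspace of $E$ of dimension at most $4k^2$. □

**Lemma 5.6** In dimension $d$, we have $U_{256k}(\mu)\le2^{16}dk^2V_k(\mu)$.

*Proof of Lemma 5.6.* Put $K=256k$. We may assume that $|\mathcal X|>K$. For $f>0$, define the radii of Mettu and Plaxton [22] by

$$\int\big(r(x)-\|x-y\|\big)_+d\mu(y)=f .$$

The function $r$ is positive and 1-Lipschitz. Let $\bar r=\int r\,d\mu$. The ratio $\bar r/f$ is continuous in $f$, equals $|\mathcal X|$ for small $f$, and tends to 1 as $f\to\infty$. Choose $f$ with $\bar r=Kf$, and let $\lambda$ be the probability $r\mu/\bar r$.

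Write $B(x,t)$ for the closed ball. Since $r$ is 1-Lipschitz and $\mu(B(x,r(x)/2))\le2f/r(x)$, we have

$$\lambda\big(B(x,r(x))\big)\ge1/K,\qquad\lambda\big(B(x,r(x)/2)\big)\le3/K .$$

Select disjoint balls $B(x,r(x))$, $x\in\mathcal X$, greedily by increasing radius. At most $K$ are selected, and every $x\in\mathcal X$ is within $2r(x)$ of a selected center. Using supporting functions at these centers, we get $U_K(\mu)\le4\bar r$.

We now bound $V_k$ from below. By John's theorem, we can choose coordinates in which $\|z\|_2\le\|z\|\le\sqrt d\,\|z\|_2$. If $\theta$ is uniform on the Euclidean unit sphere, then $\mathbb P\{|\langle z,\theta\rangle|\le t\|z\|\}\le td$ for $z\ne0$. Put $\eta=1/(2dK)$ and

$$p_\theta(x)=\lambda\{y:|\langle y-x,\theta\rangle|\le\eta r(x)\}.$$

Separating the points $y$ inside and outside $B(x,r(x)/2)$ gives $\mathbb E_\theta\,p_\theta(x)\le3/K+2\eta d=4/K$. Fix $\theta$ with $\int p_\theta\,d\lambda\le4/K$. Then $p_\theta\le1/(16k)$ outside a set of $\lambda$-measure at most $\frac14$.

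Consider $\phi(z)=\int|\langle z-y,\theta\rangle|\,d\lambda(y)$, which belongs to $\Phi$, and any $k$-quantizer $q$. Let $I_x$ be the set of $y$ such that $\langle y,\theta\rangle$ lies in the closed interval between $\langle x,\theta\rangle$ and $\langle q(x),\theta\rangle$. With the subgradient given by $\operatorname{sign}(0)=0$,

$$d_\phi(x,q(x))\ge\int_{I_x}|\langle x-y,\theta\rangle|\,d\lambda(y).$$

For each center and each side of it, the points $x$ of its cell with $\lambda(I_x)<1/(8k)$ have $\lambda$-measure at most $1/(8k)$. So $\lambda(I_x)\ge1/(8k)$ outside a set of $\lambda$-measure at most $\frac14$.

Therefore $d_\phi(x,q(x))\ge\eta r(x)/(16k)$ on a set of $\lambda$-measure at least $\frac12$. Integrating with respect to $\mu$ gives $V_k(\mu)\ge\eta\bar r/(32k)=2^{-14}\bar r/(dk^2)$. □

**Lemma 5.7** In dimension $d$, we have $U_K(\mu)\le3V_k(\mu)$ for some $K\le Cd^4k^7\ln(2k)$.

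*Proof of Lemma 5.7.* We sparsify a mixed strategy by sampling, as in Lipton and Young [17]. Write $V=V_k(\mu)$. There are finitely many partitions of $\mathcal X$, and $W_\phi$ is linear in $\phi$. By the minimax theorem, some random $k$-quantizer has expected distortion at most $V$ for every $\phi\in\Phi$. Refine it by the partition of Lemma 5.6. We obtain a random quantizer $q$ with at most $256k^2$ cells such that, for all $\phi\in\Phi$,

$$\mathbb E\,W_\phi(\mu,q)\le V,\qquad0\le W_\phi(\mu,q)\le2^{16}dk^2V .$$

Let $\Phi_k$ consist of the maxima of $k$ affine 1-Lipschitz functions. For $\phi=\max_j\ell_j$,

$$W_\phi(\mu,q)=t_0-\sum_S\mu(S)\max_j\ell_j(c_S),$$

where $c_S$ is the center of the cell $S$ and $t_0$ does not depend on $q$. Regard $(t_0,\ell_1,\dots,\ell_k)$ as $D=k(d+1)+1$ free parameters.

Recall that $m\ge D$ affine forms on $\mathbb R^D$ have at most $(Cm/D)^D$ sign patterns. Given $n\ge D$ quantizers, fix the signs of the at most $256nk^4$ forms $\ell_i(c_S)-\ell_j(c_S)$. The $n$ distortions then become linear in the parameters. Their comparison with $n$ thresholds thus has at most $(Cnk^4/D)^{2D}$ outcomes in total. It follows that the class of functions $q\mapsto W_\phi(\mu,q)$, $\phi\in\Phi_k$, has pseudo-dimension at most $Cdk\ln(2k)$.

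For a class with values in $[0,B]$ and pseudo-dimension at most $v\geq 1$, the expected uniform deviation of the mean of $n$ independent observations is at most $CB\sqrt{v/n}$ [24, Theorems 2.6.7 and 2.14.1]. Hence there are realizations $q_1,\dots,q_n$ of $q$, with $n\le Cd^3k^5\ln(2k)$, such that

$$\frac1n\sum_{i=1}^nW_\phi(\mu,q_i)\le2V\qquad\text{for all }\phi\in\Phi_k .$$

By (2), every $\phi\in\Phi$ has a minorant $\phi'\in\Phi_k$ with $\int(\phi-\phi')\,d\mu\le V$. Then $W_\phi\le W_{\phi'}+V$ for every quantizer. So the average above is at most $3V$ on all of $\Phi$. Apply Lemma 5.1 (ii) to the at most $256k^2n$ weights $\mathbf 1_S/n$, where $S$ runs over the cells of $q_1,\dots,q_n$. □

To finish, map each point of $\mathcal X$ to a nearest point of the subspace $E_0$ of Lemma 5.5, and let $\mu'$ be the image of $\mu$. By Lemma 5.1 (i), $V_k(\mu')\le9V_k(\mu)$. Lemma 5.7, applied in $E_0$, gives $K\le Ck^{16}$ such that $U_K(\mu')\le3V_k(\mu')$. Hence

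$$U_K(\mu)\le U_K(\mu')+8V_k(\mu)\le35V_k(\mu).\qquad\square$$

### 5.4 Proof of Proposition 3.1

For fixed $r\in(0,1)$ and a unit vector $e$, the cap $\{x:\langle x,e\rangle>r\}$ has $\mu_d$-measure $p_d(r)=(1-r^2)^{d/2+o(d)}$. Put $r_0=\sqrt{1-t^2}$. Then $k_dp_d(r)$ tends to $+\infty$ if $r<r_0$, and to 0 if $r>r_0$.

For the upper bound, let $q$ be given by the Voronoi partition of $k_d$ independent uniform directions $e_j$. Averaged over these directions, the law of $q(X)$ is rotation invariant. It is therefore the law of $RX$ for some $R\in[0,1]$ independent of $X$. For every $\phi\in\Phi$, the averaged distortion is

$$\mathbb E\phi(X)-\mathbb E\phi(RX)\le1-\mathbb E\|q(X)\|_2\le1-\mathbb E\max_j\langle X,e_j\rangle .$$

For $r<r_0$, the maximum exceeds $r$ with probability tending to 1. This proves the first claim.

For the lower bound, fix $r\in(r_0,1)$ and put $\delta=k_dp_d(r)$. Let $q$ be any $k_d$-quantizer, and write its centers as $c_j=\|c_j\|_2e_j$ with unit vectors $e_j$. Let $\phi$ be the distance to the convex hull of 0 and the points $re_j$. Since $\phi(c_j)\le(\langle c_j,e_j\rangle-r)_+$, Jensen's inequality on each cell gives $\mathbb E\phi(q(X))\le\delta$.

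With probability at least $1-\delta$, we have $\langle X,e_j\rangle\le r$ for all $j$. On this event, $\langle X,X-z\rangle\ge1-r^2$ for every $z$ in the convex hull, so $\phi(X)\ge1-r^2$. Thus

$$U_{k_d}(\mu_d)\ge(1-\delta)(1-r^2)-\delta.$$

Let $d\to\infty$, and then $r\to r_0$. □

### 5.5 Proof of Corollary 4.2

Let $X$ be the posterior distribution of $Y$ given $\xi$, viewed in $E=\ell^1(\Theta)$ with the norm $\frac12\|\cdot\|_1$. A decision problem defines an element $\phi_r(x)=\max_a\sum_\theta x_\theta(r(a,\theta)-\frac12)$ of $\Phi$, and

$$\Delta(r,T)=\mathbb E\phi_r(X)-\mathbb E\phi_r\big(\mathbb E[X\mid T(\xi)]\big).$$

Taking $T$ to be a function of $X$ shows that $\delta_K\le U_K(\mu)$ for all $K$. Using supporting functions at the values of $\mathbb E[X\mid T(\xi)]$ in (2) shows that $\inf_qW_{\phi_r}(\mu,q)\le\varepsilon_k$, the infimum being over $k$-quantizers. By Theorems 3.1 and 3.2, it now suffices to prove that $V_k(\mu)\le2\varepsilon_k$.

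Let $\phi\in\Phi$, normalized so that its supremum on the probability simplex is 0. The simplex has diameter at most 1. So a supporting function $\ell$ at a point of the simplex takes its values in $[-2,0]$ there. It defines an action with payoff $1+\ell(e_\theta)/2$, where the $e_\theta$ are the vertices.

Let $\phi_n\le\phi$ be the maximum of supporting functions at the first $n$ points of a dense sequence in the simplex. On the simplex, $\phi_n=2\phi_r-1$ for some decision problem $r$. Consequently,

$$\inf_qW_\phi(\mu,q)\le2\varepsilon_k+\mathbb E(\phi-\phi_n)(X).$$

The last term tends to 0 by dominated convergence. □
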